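# Randomly Spread CDMA: Approaching Capacity with Separate Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper optimizes the input distribution of randomly spread code-division multiple access (CDMA) for a receiver in which optimal soft multiuser detection is followed by independent single-user decoders. The channel is real-valued, the users have equal powers and a common input distribution, and the large-system limit is taken at load $\beta$. It is shown that the smallest loss relative to the sum capacity vanishes at high signal-to-noise ratio (SNR) if and only if $\beta>1$. For such loads, Gaussian inputs retain only a bounded part of the capacity, whereas suitable finite constellations lose $\exp[-(a_\beta+o(1))\,\mathrm{SNR}^{\min\{1/\beta,\,1-1/\beta\}}]$. The constant $a_\beta$ is found in closed form, and no input has a larger one. At these loads, every input with a vanishing loss puts the system at the edge of a phase transition. Gaussian inputs are also shown to be strictly suboptimal for separate decoding at every load and SNR.

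## I. Introduction

Suppose that $K$ users share $L$ signal dimensions, each sending coded symbols along a randomly drawn signature vector. The sum capacity of this channel is attained by Gaussian inputs and a receiver that decodes all the codes together. A more modular receiver first estimates each symbol without regard to the codes, and then hands the estimates to $K$ decoders that do not communicate. This paper asks how close that receiver can come to capacity when the input distribution is designed for it.

### A. Joint or Separate?

For Gaussian inputs, the large-system spectral efficiencies of both receivers were found by Verdú and Shamai [1], [2]. Binary inputs were treated by Tanaka [3] and by Müller and Gerstacker [4]. Guo and Verdú [5] extended the analysis to arbitrary inputs by the replica method. They found that joint decoding always gains $\frac12(\eta-1-\log\eta)$ over separate decoding, where $\eta$ is the multiuser efficiency. Their formula for joint decoding has since been proved for equal-power users [6], [7].

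In these works the input is given. When the load $\beta=K/L$ exceeds one, none of the usual inputs performs well under separate decoding at high SNR. Gaussian inputs are interference limited. A fixed constellation can reach unit efficiency [8], but its rate is capped by its entropy. In both cases the loss relative to capacity is unbounded.

The numerical examples in [5] show that QPSK and 8PSK outperform Gaussian inputs under separate decoding at $\beta=3$ and high SNR. It is also known from interference channels that non-Gaussian inputs help when interference is left undecoded. Abbe and Zheng [9] obtained strict gains from Hermite perturbations, and Dytso, Tuninetti and Devroye [10] used discrete inputs to approach the two-user capacity region within an additive gap. To our knowledge, the best input for the separate-decoding formula of [5] has not been studied.

We show that in an overloaded system the entire gain of joint decoding can be recovered by the choice of input, up to a remainder that vanishes faster than any power of the SNR. We determine the exponent of the remainder exactly. For $\beta\le1$, the loss stays bounded away from zero.

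### B. Resolution vs. Gaussianity

The input must meet two requirements. Its points must be far enough apart to be resolved at the full SNR, so that $\eta$ is close to one. It must also look Gaussian at the much lower effective SNR that Gaussian users would experience. Otherwise the system settles in a state of low efficiency before the rate reaches capacity.

Each requirement is a single-user approximation problem. Wu and Verdú [11] introduced Gauss quadrature constellations to approximate Gaussian inputs, and Ma, Wu and Yang [12] bounded the best approximation with a given number of points. In our problem the rate of each user is prescribed and the number of points is free. This is closer to the entropy-constrained channel of Girish, Shamai and Telatar [13], [14], who treat low and high SNR at fixed entropy. We need bounds that remain sharp as the entropy grows with the SNR. It turns out that one family of constellations is asymptotically optimal for both requirements.

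Section II states the model and the results. The constellations are constructed in Section III. Section IV contains the proofs, and Section V concludes the paper.

## II. Model and Summary of Results

### A. System Model

The received vector is
$$\mathbf Y=\sqrt{\gamma/L}\;\mathbf S\mathbf X+\mathbf N. \tag{1}$$
Here $\gamma>0$ is the SNR of each user and $\mathbf N$ is standard Gaussian. The $L\times K$ matrix $\mathbf S$ is known to the receiver and has i.i.d. entries. The symbols $X_k$ are i.i.d. with law $P$. Chips and symbols are real, with zero mean, unit variance and finite third absolute moment. We denote this class of inputs by $\mathcal P$, and the standard Gaussian input by $G$.

The limit $K,L\to\infty$ with $K/L\to\beta>0$ is always taken first, with $P$ and $\gamma$ fixed. Logarithms are natural.

For $X\sim P$ and an independent $N\sim\mathcal N(0,1)$, let $I_P(s)$ and $\mathrm{mmse}_P(s)$ be the mutual information and the minimum mean-square error of the channel $\sqrt s\,X+N$. Recall that $I_P'=\frac12\mathrm{mmse}_P$ [15].

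### B. Joint and Separate Decoding

Define the potential
$$F_P(\eta)=\beta I_P(\eta\gamma)+R(\eta),\qquad R(\eta)=\tfrac12(\eta-1-\log\eta),\qquad 0<\eta\le1 .$$
We use the following formula, which was derived in [5] and is the linear Gaussian case of [7, Theorem 1]. For every $P\in\mathcal P$,
$$\frac1L I(\mathbf X;\mathbf Y|\mathbf S)\to C_{\rm joint}(P)=\min_\eta F_P(\eta). \tag{2}$$
The sum capacity per chip is $C=C_{\rm joint}(G)$.

A minimizer $\eta$ in (2) is called the multiuser efficiency. It is a stationary point of $F_P$, so that
$$1-\eta=\beta s\,\mathrm{mmse}_P(s),\qquad s=\eta\gamma. \tag{3}$$
Following [5], let
$$C_{\rm sep}(P)=\beta I_P(\eta\gamma)=C_{\rm joint}(P)-R(\eta).$$
If there are several minimizers, all results below hold whichever one is chosen.

A detector that passes the marginal posterior of $X_k$ to decoder $k$ supports the rate $I(X_k;\mathbf Y|\mathbf S)$. No other symbol-by-symbol front end supports more. The meaning of $C_{\rm sep}$ therefore follows from (2) and the chain rule argument of [5], without recourse to the replica method.

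**Proposition 1.** *Every limit point of $\frac1L\sum_kI(X_k;\mathbf Y|\mathbf S)$ lies between the smallest and the largest value of $\beta I_P(\eta\gamma)$ over the minimizers of $F_P$.*

The quantities of interest are the loss of an input and the smallest loss:
$$\Delta(P)=C-C_{\rm sep}(P),\qquad \Delta^*(\beta,\gamma)=\inf_{P\in\mathcal P}\Delta(P).$$

### C. Main Results

*1) High SNR.* Put $M=e^{2C/\beta}$ and $\lambda(t)=\sqrt{1-t^2}\,\operatorname{arccosh}(1/t)$. For $\beta>1$, define
$$E_1=\frac{\pi e}{2}\,\frac{\gamma}{M},\qquad E_2=\frac{\pi}{e}\,\lambda(1/\beta)\,M .$$

**Theorem 1.** *Fix $\beta>1$. As $\gamma\to\infty$,*
$$\log\frac1{\Delta^*(\beta,\gamma)}=(1+o(1))\min\{E_1,E_2\}.$$
*Explicitly, with $\kappa=\beta(\beta-1)^{1/\beta-1}e^{-1/\beta}$,*
$$\log\frac1{\Delta^*(\beta,\gamma)}\sim
\begin{cases}\dfrac{\pi e}{2\kappa}\;\gamma^{1-1/\beta}, & 1<\beta<2,\\[2mm]
\dfrac{\pi\kappa}{e}\sqrt{1-\beta^{-2}}\,\operatorname{arccosh}(\beta)\;\gamma^{1/\beta}, & \beta\ge2 .\end{cases}$$
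*The exponent is achieved by constellations with $O(\gamma^{1/\beta})$ points.*

By comparison, $\Delta(G)=\frac12\log\gamma+O(1)$ at these loads. The exponent $E_1$ comes from resolution and $E_2$ from Gaussianity. The power of $\gamma$ is largest at two users per chip, where $\log(1/\Delta^*)$ is asymptotically about $1.599\sqrt\gamma$.

The condition $\beta>1$ cannot be relaxed.

**Theorem 2.** *For every $0<\beta\le1$, $\ \liminf_{\gamma\to\infty}\Delta^*(\beta,\gamma)>0$.*

*2) Phase transition.* The price of a small loss is sensitivity to the load.

**Proposition 2.** *Let $\beta>1$, $\gamma>0$ and $P\in\mathcal P$. If the load is raised to $\beta'>\beta$ with $P$ and $\gamma$ unchanged, the rate per user under separate decoding is at most*
$$\frac12\log\frac{\beta}{\beta-1}+\frac{\Delta(P)}{\beta'-\beta},$$
*where $\Delta(P)$ is the loss at load $\beta$.*

Thus, for inputs whose loss vanishes as $\gamma\to\infty$, adding $\Delta(P)$ to the load brings the spectral efficiency down from $\frac12\log\gamma+O(1)$ to $O(1)$.

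*3) Finite SNR.* Gaussian inputs are never the best choice, however weak the interference.

**Theorem 3.** *For every $\beta>0$ and $\gamma>0$, there is $P\in\mathcal P$ with $C_{\rm sep}(P)>C_{\rm sep}(G)$.*

*4) A single-user consequence.* The proof of Theorem 1 also gives the large-entropy asymptotics of the problem posed in [13].

**Corollary 1.** *Let $C_H(H_0,s)$ be the supremum of $I(X;\sqrt sX+N)$ subject to $\mathsf EX^2\le1$ and $H(X)\le H_0$. For fixed $s>0$, as $H_0\to\infty$,*
$$-\log\Big[\tfrac12\log(1+s)-C_H(H_0,s)\Big]\sim\frac\pi e\,\lambda\Big(\frac s{1+s}\Big)\,e^{2H_0}.$$

## III. Constellations and Hermite Functions

Let $g$ be the standard Gaussian density. Define the non-Gaussianity of a zero-mean, unit-variance input by
$$D_P(s)=\tfrac12\log(1+s)-I_P(s).$$
This equals the divergence from $g$ of the law of $\sqrt t\,X+\sqrt{1-t}\,N$, where $t=s/(1+s)$. It is nondecreasing in $s$, because $\mathrm{mmse}_P(s)\le1/(1+s)$.

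### A. A Note on Hermite Functions

Let $\psi_j(z)\propto H_j(z)e^{-z^2/2}$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, and let
$$\Phi_n(z,z')=2^{-1/2}\sum_{j<n}\psi_j(z/\sqrt2)\,\psi_j(z'/\sqrt2).$$
Then $\int\Phi_n(z,z')^2dz=\Phi_n(z',z')$. We need four classical facts [16]–[18].

**(H1)** We have $|\psi_j|\le1$ and $\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}$. Also $\int z^2\psi_j^2\,dz=j+\frac12$. In particular $\Phi_n(z,z)\le n$.

**(H2)** (Mehler's formula.) For $0<w<1$,
$$\sum_{j\ge0}w^j\psi_j(z)\psi_j(z')=\frac1{\sqrt{\pi(1-w^2)}}\exp\Big[-\frac{(1+w^2)(z^2+z'^2)-4wzz'}{2(1-w^2)}\Big].$$

**(H3)** Uniformly for $|z|\le n^{1/4}$, $\ \Phi_n(z,z)=(1+o(1))\sqrt n/\pi$. This is the semicircle law near the origin.

**(H4)** The zeros $z_1,\dots,z_n$ of $H_n(z/\sqrt2)$ are symmetric about zero and at least $\pi/\sqrt{n+1/2}$ apart. The numbers $\Phi_n(z_i,z_i)$ are bounded below by a positive absolute constant [17, Theorem 1.1]. Gauss quadrature gives
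$$\sum_i\frac{\psi_j(z_i)}{\Phi_n(z_i,z_i)}=\int\psi_j(z)\,dz,\qquad j<2n .$$

### B. Diagonalizing the Gaussian Channel

For $t\in(0,1)$, let $p_t(y|x)$ be the density of $\sqrt t\,x+\sqrt{1-t}\,N$, and put
$$c=c(t)=(1-t^2)^{-1/2},\qquad w=w(t)=\exp\big[-\tfrac12\operatorname{arccosh}(1/t)\big].$$
Both are increasing in $t$. For a finite positive measure $\mu$, let $q_\mu(y)=\int p_t(y|x)\,\mu(dx)$ and
$$a_j(\mu)=\int\frac{\psi_j(\sqrt c\,x)}{g(x)}\,\mu(dx)-\int\psi_j(\sqrt c\,x)\,dx .$$
The first integrand is bounded because $c>1$. Below, $A$ denotes positive constants that depend only on $t$ and are bounded on compact subsets of $(0,1)$.

**Lemma 1.** *(a) If $\mu$ has finite support, then $\int(q_\mu-g)^2/g=A\sum_jw^{2j}a_j(\mu)^2$.*

*(b) If $\mu$ is a probability measure and $D=D(q_\mu\|g)$, then $|a_j(\mu)|\le A\,(w^{-j}\sqrt D+w^{-2j}D)$ for all $j$.*

*Proof.* Put
$$\alpha=\frac{1+w^2}{1-w^2}=\sqrt{\frac{1+t}{1-t}},\qquad b=\sqrt{\alpha/2}.$$
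These satisfy
$$c\alpha=\frac1{1-t},\qquad b^2\alpha=\frac{1+t}{2(1-t)},\qquad \frac{2w\sqrt c\,b}{1-w^2}=\frac{\sqrt t}{1-t}.$$
Comparing exponents with (H2), we find a positive continuous function $A_0(t)$ such that
$$\frac{g(x)\,p_t(y|x)}{\sqrt{g(y)}}=A_0\sum_jw^j\psi_j(\sqrt c\,x)\,\psi_j(by). \tag{4}$$
Next apply (H2) on the diagonal, with $w^2$ in place of $w$. Keeping one term gives
$$w^{2j}\psi_j(by)^2\le Ae^{-b^2y^2/\alpha}=Ae^{-y^2/2}.$$
Hence $v_j(y)=\psi_j(by)/\sqrt{g(y)}$ satisfies $|v_j|\le Aw^{-j}$ and $\int v_j^2g=1/b$.

The input density $g$ produces the output density $g$. Thus (4) and orthogonality yield
$$\int v_j\,(q_\mu-g)\,dy=\frac{A_0}{b}\,w^ja_j(\mu). \tag{5}$$
If $\mu$ has finite support, then $(q_\mu-g)/\sqrt g\in L^2$, and (a) is Parseval's identity.

For (b), substitute
$$q_\mu-g=2\sqrt g\,(\sqrt{q_\mu}-\sqrt g)+(\sqrt{q_\mu}-\sqrt g)^2$$
into (5). Use the Cauchy–Schwarz inequality on the first term, the bound on $|v_j|$ on the second, and $\int(\sqrt{q_\mu}-\sqrt g)^2\le D$ on both. ∎

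### C. The Constellations

For $n\ge2$, let $x_i=z_i/\sqrt c$ and
$$\mu=\sum_{i=1}^n\frac{g(x_i)}{\sqrt c\;\Phi_n(z_i,z_i)}\,\delta_{x_i}.$$
Let $m_0$ be the total mass of $\mu$, and let $\sigma^2$ be the variance of $\mu/m_0$. Define $P_{n,t}\in\mathcal P$ by rescaling $\mu/m_0$ to unit variance. Its points and probabilities are continuous in $t$. Scaled Gauss–Hermite rules of this kind are used for integration with Gaussian kernels in [19].

**Lemma 2.** *Let $P=P_{n,t}$. As $n\to\infty$, uniformly for $t$ in compact subsets of $(0,1)$, we have $\sigma\to1$ and*
$$D_P\Big(\frac{\sigma^2t}{1-t}\Big)\le An^2w^{4n},\qquad H(P)=\frac12\log\frac{2ecn}{\pi}+o(1).$$
*The points of $P$ are at least $d=\pi\big/\big(\sigma\sqrt{c(n+1/2)}\big)$ apart, and $d^2\sim2\pi e\,e^{-2H(P)}$.*

*Proof.* By (H4), $a_j(\mu)=0$ for $j<2n$. For $j\ge2n$, the first term of $a_j(\mu)$ is $O(n)$ by (H1) and (H4). The second is bounded by $\int|\psi_j|\le\sqrt{\pi(j+3/2)}$. Therefore $|a_j(\mu)|\le Aj$.

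Let $\chi^2$ be the chi-square divergence of $q_\mu/m_0$ from $g$. By Lemma 1(a),
$$m_0^2\chi^2+(m_0-1)^2=\int\frac{(q_\mu-g)^2}{g}\le An^2w^{4n}.$$
So $m_0\to1$ and $\chi^2\le An^2w^{4n}$. Integrating $y^2-1$ against $q_\mu/m_0-g$ gives $t|\sigma^2-1|\le\sqrt{2\chi^2}$, so $\sigma\to1$.

The quantity $D_P(\sigma^2t/(1-t))$ is the divergence of $q_\mu/m_0$ from the Gaussian law with the same mean and variance. It is therefore at most $D(q_\mu/m_0\|g)\le\chi^2$.

The probability $p_i$ of the $i$th point satisfies
$$-\log p_i=\log m_0+\tfrac12\log(2\pi c)+\tfrac12x_i^2+\log\Phi_n(z_i,z_i).$$
The points with $|z_i|>n^{1/4}$ have total probability $O(n^{-1/2})$ by Chebyshev's inequality, and on them the last term is $O(\log n)$. Averaging and applying (H3) to the remaining points gives the entropy. The spacing follows from (H4). ∎

We also need a minimum-distance estimate in the spirit of [20]. Define
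$$\tau(v)=4\,\mathsf E\big[N^2\,\mathbf 1\{|N|\ge\sqrt v/2\}\big],\qquad T(v)=\int_v^\infty\frac{\tau(v')}{2v'}\,dv'.$$
As $v\to\infty$, $\tau(v)=e^{-(1+o(1))v/8}$ and $T(v)\to0$.

**Lemma 3.** *If $P$ has finitely many points, at least $d$ apart, then*
$$s\,\mathrm{mmse}_P(s)\le\tau(sd^2),\qquad 0\le H(P)-I_P(s)\le T(sd^2).$$

*Proof.* The point nearest to $X+N/\sqrt s$ is within $2|N|/\sqrt s$ of $X$. It differs from $X$ only if $|N|\ge\sqrt s\,d/2$. This gives the first bound. The second follows from $H(P)-I_P(s)=\frac12\int_s^\infty\mathrm{mmse}_P$. ∎

## IV. Proofs

### A. The Potential

Let $\eta_G$ minimize $F_G$, and put $s_G=\eta_G\gamma$. By (3), $s_G$ is the unique positive solution of
$$\frac s\gamma+\frac{\beta s}{1+s}=1. \tag{6}$$
For any input,
$$F_P(\eta)=F_G(\eta)-\beta D_P(\eta\gamma). \tag{7}$$
In particular, $C_{\rm joint}(P)\le F_P(\eta_G)=C-\beta D_P(s_G)$. Since $R(\eta)\ge(1-\eta)^2/4$, the loss satisfies
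$$\Delta(P)=[C-C_{\rm joint}(P)]+R(\eta)\ \ge\ \beta D_P(s_G)+\tfrac14(1-\eta)^2 . \tag{8}$$

Suppose that $\beta>1$. Then $s_G$ increases to $s_\infty=1/(\beta-1)$ as $\gamma\to\infty$. Let
$$\varphi(s)=\tfrac\beta2\log(1+s)-\tfrac12\log s,$$
which increases strictly to infinity on $[s_\infty,\infty)$. Direct substitution gives
$$C=\tfrac12\log\gamma-\tfrac12+\varphi(s_\infty)+o(1),$$
and, uniformly in $s\le\gamma$,
$$F_G(s/\gamma)\ge C+\varphi(s)-\varphi(s_\infty)-o(1). \tag{9}$$
Hence $M\sim\kappa\gamma^{1/\beta}$. This shows that the two forms of Theorem 1 agree. At $\beta=2$, the coefficients of $\sqrt\gamma$ in $E_1$ and $E_2$ are $3.51\ldots$ and $1.59\ldots$, so $E_2$ is the smaller.

*Proof of Proposition 1.* Fix $L$, and let $i_k$ be the value of $I(X_1;\mathbf Y|\mathbf S)$ in the system with $k$ users. An additional user degrades the channel, so $i_k$ is nonincreasing in $k$. By the chain rule, $I(\mathbf X;\mathbf Y|\mathbf S)=i_1+\dots+i_K$.

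Apply (2) at $\beta$ and at nearby loads. Every limit point of $i_K$ then lies between the right and left derivatives of $C_{\rm joint}(P)$ in $\beta$. The function $C_{\rm joint}(P)$ is a minimum of functions affine in $\beta$, and locally the minimum may be taken over a compact set of $\eta$. Its one-sided derivatives are therefore the extreme values of the slope $I_P(\eta\gamma)$ over the minimizers. ∎

*Proof of Proposition 2.* Let $\eta'$ be a minimizer at load $\beta'$. The potential of $P$ at that load has minimum value
$$F_P(\eta')+(\beta'-\beta)I_P(\eta'\gamma)\ \ge\ C-\Delta(P)+(\beta'-\beta)I_P(\eta'\gamma).$$
This minimum is at most the Gaussian potential at load $\beta'$ evaluated at $\eta_G$, which is $C+\frac12(\beta'-\beta)\log(1+s_G)$. Now use $s_G<s_\infty$. ∎

### B. Achievability in Theorem 1

Fix $1/\beta<t_1<t_*<t_2<1$, and fix $s_1$ with $s_\infty<s_1<t_1/(1-t_1)$. Take
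$$n=\Big\lceil\frac{\pi M}{2e\,c(t_*)}\Big\rceil,\qquad P=P_{n,t},\qquad t\in[t_1,t_2].$$
The estimates below hold for large $\gamma$, uniformly in $t$. Lemma 2 gives
$$H(P)=\frac C\beta+\frac12\log\frac{c(t)}{c(t_*)}+o(1),\qquad D_P(s_1)\le\delta:=An^2w(t_2)^{4n}, \tag{10}$$
where $A$ is now a fixed constant. Also, $d^{-2}$ is of order $\gamma^{1/\beta}$.

By Lemma 3, $I_P(d^{-2})\ge H(P)-T(1)$. Hence there is a constant $B>0$ such that
$$D_P(d^{-2})\le B,\qquad I_P(d^{-2})\ge C/\beta-B. \tag{11}$$
Choose $\eta_0\in(0,1)$ with $R(\eta_0)=\beta B$. Choose $s_2>s_1$ with $\varphi(s_2)-\varphi(s_\infty)>\beta B+1$.

*Step 1: States of low efficiency.* We show that
$$F_P(\eta)\ge C-\beta\delta\qquad\text{for all }\eta\le\eta_0. \tag{12}$$
There are four ranges of $s=\eta\gamma$.

- If $s\le s_1$, then (12) follows from (7) and (10).
- Let $s_1\le s\le s_2$. Since $D_P(s_1)\to0$, characteristic functions show that $P\to G$ weakly. Mutual information is lower semicontinuous, so $D_P(s_2)\to0$. By (7) and (9), $F_P\ge C+\varphi(s_1)-\varphi(s_\infty)-o(1)>C$.
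- If $s_2\le s\le d^{-2}$, then (7), (9) and (11) give $F_P\ge C+1-o(1)$.
- If $d^{-2}\le s\le\eta_0\gamma$, then (11) gives $F_P\ge C-\beta B+R(\eta_0)=C$.

*Step 2: Tuning to the phase transition.* Let
$$U(t)=\min_{\eta_0\le\eta\le1}F_{P_{n,t}}(\eta),$$
which is continuous in $t$. Since $\gamma d^2\to\infty$, Lemma 3 gives $U(t)=\beta H(P)+o(1)$. By (10), $U(t_1)<C-2\beta\delta<U(t_2)$. We may therefore choose $t$ such that $U(t)=C-2\beta\delta$.

For this $t$, (12) shows that every global minimizer of $F_P$ lies in $[\eta_0,1]$. Thus $C_{\rm joint}(P)=C-2\beta\delta$. Moreover $H(P)=C/\beta+o(1)$, so $\gamma d^2/4\sim E_1$ by Lemma 2.

*Step 3: The loss.* By (3) and Lemma 3,
$$1-\eta\le\beta\,\tau(\eta\gamma d^2).$$
As $\eta\ge\eta_0$, this first shows that $\eta\to1$. It then gives $1-\eta\le e^{-(1+o(1))E_1/2}$. Since $R(\eta)\sim(1-\eta)^2/4$,
$$\Delta(P)=2\beta\delta+R(\eta)\le2\beta\delta+e^{-(1+o(1))E_1}.$$
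Finally,
$$\log\frac1\delta\sim2n\operatorname{arccosh}(1/t_2)\sim\frac\pi e\,M\sqrt{1-t_*^2}\,\operatorname{arccosh}(1/t_2).$$
Letting $t_2\downarrow1/\beta$ proves that $\log(1/\Delta^*)\ge(1-o(1))\min\{E_1,E_2\}$. ∎

### C. Two Single-User Converses

The next two lemmas hold for all inputs with zero mean and unit variance, whether discrete or not. The first says that a small estimation error forces a large non-Gaussianity. Let $Q$ be the Gaussian tail function and $h_2$ the binary entropy.

**Lemma 4.** *Let $s>0$, $u\ge1$ and $0<\ell\le\frac12$. There is $\theta\in[0,1]$ such that*
$$\theta\le\frac{4s\,\mathrm{mmse}_P(s)}{\ell^2\,Q(u/2+1)}$$
*and*
$$D_P(s)\ge(1-\theta)\Big[-\log\Big(\frac1u+\frac1{\sqrt s}\Big)-\frac12\log\big(2\pi e(1+\ell^2)\big)\Big]-h_2(\theta).$$

*Proof.* Let $W=\sqrt sX$, and divide the line into bins $[i\ell,(i+1)\ell)$. Call two bins $i,j$ *close* if $2\le|i-j|\le u/\ell+1$.

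Go through the close pairs in any order. At each pair, remove equal probability from the two bins until one of them is empty, keeping the conditional law within each bin unchanged. Let $\theta$ be the total probability removed. The law of $W$ is then $(1-\theta)\nu'+\theta\nu''$, where $\nu''$ is the removed part and $\nu'$ charges no two close bins.

A sample from $\nu''$ can be generated by drawing a close pair, drawing one point from each of its bins, and choosing between the two points with a fair coin. The distance between the points lies in $[\ell,u+1]$. Reveal everything except the coin to the estimator. With probability at least $Q(u/2+1)$, its estimate of $W$ is no closer to the correct point than to the other one. The error is then at least $\ell/2$. Therefore
$$s\,\mathrm{mmse}_P(s)\ge\theta\,\frac{\ell^2}{4}\,Q(u/2+1).$$

The second inequality is trivial if $\theta=1$, so assume that $\theta<1$. The bins charged by $\nu'$ form clusters of at most two adjacent bins, and distinct clusters are at least $u$ apart. For $W'\sim\nu'$, let $J$ be the cluster containing $W'$, and let $m_J$ be the conditional mean of $W'$ in that cluster. Each cluster has conditional variance at most $\ell^2$. Thus $Z'=W'+N$ has differential entropy
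$$h(Z')\le H(J)+\tfrac12\log\big(2\pi e(1+\ell^2)\big).$$

Let $\phi$ be the $\mathcal N(0,1+s)$ density. It is unimodal and the cluster means are at least $u$ apart, so
$$\sum_j\phi(m_j)\le\frac1u+\phi(0)\le\frac1u+\frac1{\sqrt s}.$$
Gibbs' inequality and $\mathsf Em_J^2\le\mathsf EZ'^2$ now give
$$H(J)\le-\mathsf E\log\phi(Z')+\log\Big(\frac1u+\frac1{\sqrt s}\Big).$$
Consequently $D(p'\|\phi)=-h(Z')-\mathsf E\log\phi(Z')$, where $p'$ is the density of $Z'$, is at least the bracket in the statement.

The density of $W+N$ is a mixture $p=(1-\theta)p'+\theta p''$. Using $p\ge(1-\theta)p'$ and $p\ge\theta p''$ inside the logarithm, we obtain
$$D_P(s)=D(p\|\phi)\ge(1-\theta)D(p'\|\phi)-h_2(\theta).\qquad∎$$

The second lemma says that an input which is very nearly Gaussian at one SNR must carry much information at a higher SNR. It uses an approximate form of the classical bound on atoms by Christoffel functions.

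**Lemma 5.** *Fix $t\in(0,1)$ and $\epsilon>0$. Suppose that, along a sequence $n\to\infty$, inputs $P=P_n$ satisfy $D_P(t/(1-t))\le w^{4n(1+\epsilon)}$. Then, for $s\ge n^{1+\epsilon}$,*
$$I_P(s)\ge\frac12\log\frac{2ecn}{\pi}-o(1).$$

*Proof.* By Lemma 1(b), $|a_j(P)|\le Aw^{2n\epsilon}$ for all $j<2n$.

The function $\Phi_n(\cdot,z_0)^2$ is a polynomial of degree $2n-2$ or less, multiplied by $e^{-z^2/2}$. It is therefore a linear combination of the $\psi_j$ with $j<2n$. By (H1), its coefficients are bounded by its integral $\Phi_n(z_0,z_0)\le n$. Hence, uniformly in $z_0$,
$$\mathsf E\,\frac{\Phi_n(\sqrt c\,X,z_0)^2}{g(X)}=\frac{\Phi_n(z_0,z_0)}{\sqrt c}+o(1). \tag{13}$$

Let $|x_0|\le\log n$, $z_0=\sqrt c\,x_0$ and $r=1/(\sqrt n\log n)$. By (H1),
$$\sum_{j<n}\psi_j'^2\le2n\sum_{j\le n}\psi_j^2.$$
Together with (H3) and the Cauchy–Schwarz inequality, this gives $|\partial_z\Phi_n(z,z_0)|=O(n)$ for $|z|\le n^{1/4}$. So for $|x-x_0|\le r$,
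$$\Phi_n(\sqrt c\,x,z_0)=(1+o(1))\Phi_n(z_0,z_0),\qquad g(x)=(1+o(1))g(x_0).$$
The integrand in (13) is nonnegative. Using (H3) again, we conclude that, uniformly in $|x_0|\le\log n$,
$$\Pr\{|X-x_0|\le r\}\le(1+o(1))\,\frac{\pi g(x_0)}{\sqrt{cn}}. \tag{14}$$

Now put $V=X+N/\sqrt s$ and
$$m(x,v)=\exp\Big[-\frac{s(v-x)^2}{2\log n}\Big],\qquad \bar m(v)=\mathsf E\,m(X,v).$$
Comparing the true posterior with the one proportional to $m(x,v)P(dx)$ gives
$$I_P(s)\ge\mathsf E\log\frac{m(X,V)}{\bar m(V)}=-\frac1{2\log n}-\mathsf E\log\bar m(V).$$
We always have $\bar m\le1$. For $|v|\le\log n$, (14) gives
$$\bar m(v)\le\Pr\{|X-v|\le r\}+e^{-n^\epsilon/(2\log^3n)}\le(1+o(1))\,\frac{\pi g(v)}{\sqrt{cn}} .$$
Therefore
$$I_P(s)\ge\frac12\,\mathsf E\Big[\Big(\log\frac{2cn}\pi+V^2\Big)\mathbf 1\{|V|\le\log n\}\Big]-o(1).$$
By Chebyshev's inequality, $\Pr\{|V|>\log n\}\le2/\log^2n$. The hypothesis implies that $P\to G$ weakly, so $V$ converges in law to $\mathcal N(0,1)$. Hence $\liminf\mathsf E[V^2\mathbf 1\{|V|\le\log n\}]\ge1$, and the lemma follows. ∎

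### D. The Converse in Theorem 1

Fix $\epsilon>0$. Suppose that, along a sequence $\gamma\to\infty$, there are inputs with $\Delta(P)\le e^{-(1+\epsilon)E_i}$, where $i=1$ or $i=2$. We derive a contradiction in each case.

In both cases $\Delta(P)\to0$, so $\eta\to1$ by (8). With $s=\eta\gamma$,
$$I_P(s)=\frac{C-\Delta(P)}{\beta}=\frac12\log M-o(1),\qquad D_P(s)=\frac12\log\frac\gamma M+o(1). \tag{15}$$

*1) Resolution ($i=1$).* By (3) and (8),
$$s\,\mathrm{mmse}_P(s)\le2\sqrt{\Delta(P)}\le2e^{-(1+\epsilon)E_1/2}.$$
Apply Lemma 4 with a fixed $\ell\le\frac12$ satisfying $\ell^2<\epsilon/2$, and with
$$u^2=(4+2\epsilon)E_1=(1+\epsilon/2)\,2\pi e\,\gamma/M .$$
Since $Q(u/2+1)=e^{-u^2/8-O(u)}$, we have $\theta\le e^{-\epsilon E_1/4+O(\sqrt{E_1})}$. Thus $\theta\log u\to0$. Also $u/\sqrt s\to0$, because $M\to\infty$. The lemma gives
$$D_P(s)\ge\frac12\log\frac\gamma M+\frac12\log\frac{1+\epsilon/2}{1+\ell^2}-o(1),$$
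which contradicts (15).

*2) Gaussianity ($i=2$).* Choose $t<1/\beta$ and $0<\epsilon'<\beta-1$ such that
$$(1+\epsilon')^3\lambda(t)\le(1+\epsilon)\lambda(1/\beta),$$
and let $n=\lceil(1+\epsilon')\pi M/(2ec)\rceil$. For large $\gamma$,
$$4n(1+\epsilon')\log\frac1w=(1+o(1))(1+\epsilon')^2\,\frac\pi e\,\lambda(t)M\le(1+\epsilon)E_2 .$$
For large $\gamma$ we also have $t/(1-t)\le s_G$. Hence, by (8),
$$D_P\Big(\frac t{1-t}\Big)\le D_P(s_G)\le\Delta(P)\le w^{4n(1+\epsilon')}.$$
Since $s$ is of order $n^\beta$, Lemma 5 applies and gives
$$I_P(s)\ge\tfrac12\log M+\tfrac12\log(1+\epsilon')-o(1).$$
This contradicts (15) and completes the proof of Theorem 1. ∎

### E. The Remaining Results

*Proof of Theorem 2.* Let $\beta\le1$. Since $1+\eta\gamma\ge\eta(1+\gamma)$,
$$F_G(\eta)\ge\frac\beta2\log(1+\gamma)+\frac{\beta-1}2\log\eta+\frac{\eta-1}2\ge\frac\beta2\log(1+\gamma)-\frac12 .$$
The same lower bound holds for $C$. So, for every input and $s=\eta\gamma$,
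$$\beta D_P(s)=\frac\beta2\log(1+s)-C+\Delta(P)\le\frac12+\Delta(P). \tag{16}$$
Suppose that $\Delta(P)\to0$ along a sequence $\gamma\to\infty$. By (8) and (3), $s\to\infty$ and $s\,\mathrm{mmse}_P(s)\to0$. Lemma 4 with $\ell=\frac12$ and any fixed $u$ then gives
$$\liminf D_P(s)\ge\log u-\tfrac12\log(5\pi e/2).$$
For large $u$, this contradicts (16). ∎

*Proof of Theorem 3.* We perturb the Gaussian input in high Hermite degrees, using the coordinates of [9]. Take an integer
$$k>3(1+\gamma)^2\Big(1+\frac1{\beta\gamma}\Big).$$
Choose a nonzero step function $f$ with $|f|\le\frac12$ that is orthogonal in $L^2(g)$ to all polynomials of degree less than $k$. It exists because there are only $k$ linear constraints. The density $g(1+f)$ defines an input $P\in\mathcal P$.

The density of $\sqrt t\,X+\sqrt{1-t}\,N$ is $g(1+f_t)$, where $f_t$ is obtained by multiplying the $j$th Hermite polynomial coefficient of $f$ by $t^{j/2}$. The function $f_t$ is nonzero, satisfies $|f_t|\le\frac12$, and contains only degrees $j\ge k$. Thus $D_P>0$, and de Bruijn's identity gives
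$$2t\,\frac{dD_P}{dt}=\int\frac{(f_t')^2}{1+f_t}\,g\ \ge\ \frac{2k}3\int f_t^2\,g\ \ge\ \frac{2k}3D_P .$$
In terms of $s=t/(1-t)$, this reads
$$D_P'(s)\ge\frac{kD_P(s)}{3s(1+s)}.$$

Now let $\eta$ minimize $F_P$, and put $s=\eta\gamma\le\gamma$. Substituting $\mathrm{mmse}_P(s)=1/(1+s)-2D_P'(s)$ into (3) yields
$$\frac s\gamma+\frac{\beta s}{1+s}-1=2\beta sD_P'(s)\ge\frac{2\beta kD_P(s)}{3(1+\gamma)} .$$
The left side vanishes at $s_G$ by (6), and increases with slope at most $\beta+1/\gamma$. By the choice of $k$, it follows that $s-s_G>2(1+\gamma)D_P(s)$. Consequently
$$\frac{C_{\rm sep}(P)-C_{\rm sep}(G)}\beta=\frac12\log\frac{1+s}{1+s_G}-D_P(s)\ge\frac{s-s_G}{2(1+\gamma)}-D_P(s)>0.\qquad∎$$

*Proof of Corollary 1.* Centering a nonconstant input and scaling it up to unit variance preserves its entropy and does not reduce its mutual information. So the gap is the infimum of $D_P(s)$ subject to $H(P)\le H_0$. Let $t=s/(1+s)$ and $\epsilon\in(0,1)$.

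For $t'\in(t,1)$, take $n=\lfloor(1-\epsilon)\pi e^{2H_0}/(2e\,c(t'))\rfloor$. For large $H_0$, Lemma 2 shows that $P_{n,t'}$ is admissible and has $D_P(s)\le An^2w(t')^{4n}$.

Conversely, take $n=\lceil(1+\epsilon)\pi e^{2H_0}/(2e\,c(t))\rceil$. For large $H_0$, Lemma 5 shows that any input with $D_P(s)\le w(t)^{4n(1+\epsilon)}$ has $H(P)\ge I_P(n^{1+\epsilon})>H_0$. Letting $t'\downarrow t$ and $\epsilon\downarrow0$ makes the two exponents agree. ∎

## V. Conclusion

For equal-power randomly spread CDMA in the large-system limit, the value of joint decoding depends strongly on the input. Above unit load, a finite constellation shared by all users makes separate decoding asymptotically lossless at high SNR. The best exponent of the loss is set by resolution for $1<\beta<2$ and by Gaussianity for $\beta\ge2$. At unit load or below, a positive loss remains for every input.

These results concern the rates supported by the optimal detector, and do not address its computational cost. Indeed, Step 1 of Section IV-B gives $F_P(\eta_G)\le C<F_P(s_1/\gamma)$. For our constellations, (3) therefore has another solution with bounded effective SNR, and a detector that converges to the smallest solution will not achieve the rates found here. The best input for such detectors, the extension to fading, and the size of the limiting loss for $\beta\le1$ are not determined in this paper.

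## References

[1] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[2] S. Shamai and S. Verdú, "The impact of frequency-flat fading on the spectral efficiency of CDMA," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] R. R. Müller and W. H. Gerstacker, "On the capacity loss due to separation of detection and decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005; arXiv:cs/0503063.

[6] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019; arXiv:1708.03395.

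[8] D. N. C. Tse and S. Verdú, "Optimum asymptotic multiuser efficiency of randomly spread CDMA," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[9] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] A. Dytso, D. Tuninetti, and N. Devroye, "Interference as noise: Friend or foe?" *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[12] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

[13] A. Girish, S. Shamai, and E. Telatar, "On entropy-constrained Gaussian channel capacity via the moment problem," arXiv:2501.13814.

[14] A. Girish, S. Shamai, and E. Telatar, "High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity," arXiv:2601.09864.

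[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] A. L. Levin and D. S. Lubinsky, "Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights," *Constr. Approx.*, vol. 8, 1992.

[18] J. Indritz, "An inequality for Hermite polynomials," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[19] T. Karvonen, C. J. Oates, and M. Girolami, "Integration in reproducing kernel Hilbert spaces of Gaussian kernels," *Math. Comp.*, vol. 90, 2021.

[20] L. H. Ozarow and A. D. Wyner, "On the capacity of the Gaussian channel with a finite number of input levels," *IEEE Trans. Inf. Theory*, vol. 36, 1990.
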